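\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{tikz}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\mb}{\mathrm{mb}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ti}{\mathrm{ti}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbZ}{\mathbb{Z}}

\title{Iterated Markov blankets and the\\ data processing inequalities of Bayesian networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $B$ be a set of target variables in a Bayesian network, and let $S$ and $T$ be two sets of features. We ask when the graph alone guarantees that $S$ is at least as informative as $T$, that is, $I(B;T)\le I(B;S)$. The usual sufficient condition, d-separation, is not necessary. The answer depends on feedback, by which we mean a directed path that visits $S$, $B$, $S$ and $B$ in this order. Without feedback, we give a complete criterion that can be checked in polynomial time: the inequality holds for all distributions if and only if an iterated Markov blanket is empty. With one round of feedback, the question becomes universal: every linear information inequality is equivalent to a single comparison $I(B;T)\le I(B;S)$ in some Bayesian network. It follows that some valid comparisons cannot be derived from d-separation and Shannon's inequalities, and that it is undecidable whether the constant in a valid inequality $I(B;T)\le\lambda I(B;S)$ can be improved.
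\end{abstract}

\section{Introduction}

The graph $G=(V,A)$ of a directed graphical model tells which variables can be discarded when predicting a set $B$ of \emph{targets}. If $S$ d-separates $B$ from $T$, the data processing inequality gives
\begin{equation}\label{eq:dpi}
I(B;T)\le I(B;S)
\end{equation}
for all distributions that factorize on $G$, where $I$ is the mutual information. The two generalized Markov blankets of \citet{CP19} are minimal sets $S$ with such a separation property. In feature selection, however, we often have to choose between two sets neither of which separates the other from the targets. What matters then is \eqref{eq:dpi} itself, which says that the best predictor based on $S$ has no larger logarithmic loss than the best predictor based on $T$. We say that $S$ \emph{dominates} $T$ when $G$ implies \eqref{eq:dpi}.

In this paper, \emph{we characterize dominance in graphs without feedback, and we show that with feedback it is at least as hard as the validity of arbitrary linear information inequalities.} The characterization (Theorem~\ref{theo:criterion}) is obtained by iterating the Markov blanket in a set. We compute the blanket of $T$ in $B$, discard the vertices that are ascendants neither of this blanket nor of $T$, and start again. Dominance holds exactly when no target survives. The hardness result (Theorem~\ref{theo:universal}) already holds in graphs where no directed path contains more than two targets.

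Both results cover comparisons given an evidence set $E$, because $I(B;T|E)\le I(B;S|E)$ is inequality \eqref{eq:dpi} for $S\cup E$ and $T\cup E$.

\begin{ex}\label{ex:features}\emph{Feature selection with several targets.}
Consider the solid arcs of Figure~\ref{fig:example}, with $B=\{b_1,b_2\}$, $S=\{s\}$ and $T=\{t\}$. Neither $S$ nor $\emptyset$ d-separates $B$ from $T$. Yet $S$ dominates $T$, since $I(b_1;t)=0$ and $I(b_2;t|b_1)\le I(b_2;s|b_1)$.

If we add an arc from $s$ to $b_1$, dominance is lost. Take independent fair bits $u$ and $t$, let $b_2$ be constant, and set $s=u+t$ and $b_1=s+u$ modulo $2$. Then $T$ determines $B$, while $S$ is independent of $B$.

If we add the dashed arc instead, the value of $s$ can still reach $b_1$ through $b_2$. A term by term comparison with the chain rule then fails for both orders of the targets. Theorem~\ref{theo:criterion} shows that $S$ nevertheless dominates $T$.
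\end{ex}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={draw,circle,minimum size=8mm,inner sep=0pt}]
\node[v] (u) at (0,1.5) {$u$};
\node[v] (s) at (2,1.5) {$s$};
\node[v] (t) at (4,1.5) {$t$};
\node[v,fill=blue!15] (b1) at (0,0) {$b_1$};
\node[v,fill=blue!15] (b2) at (2,0) {$b_2$};
\draw[->] (u)--(s); \draw[->] (t)--(s); \draw[->] (u)--(b1); \draw[->] (s)--(b2);
\draw[->,dashed] (b2)--(b1);
\end{tikzpicture}
\caption{With or without the dashed arc, $s$ is at least as informative as $t$ about $\{b_1,b_2\}$.}
\label{fig:example}
\end{figure}

\begin{ex}\label{ex:feedback}\emph{Feedback.}
In a longitudinal study, features influence outcomes, which influence later features and later outcomes. Here is a small model of this kind. For $i\in\{1,2\}$, let $t_i,u_i,z_i$ be independent fair bits, and set
\[
c_i=t_i+u_i,\qquad b_i=c_i+z_i,\qquad s_i=b_{3-i}+z_i,\qquad a_i=s_i+u_i .
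\]
Let $B=\{a_1,a_2,b_1,b_2\}$, $S=\{c_1,c_2,s_1,s_2\}$ and $T=\{t_1,t_2\}$. We have $t_i=a_i+b_1+b_2$, so $I(B;T)=2$. The entropies of $B$, $S$ and $B\cup S$ are $4$, $3$ and $6$, so $I(B;S)=1$. The iterated Markov blanket is empty in this graph, so it does not detect the failure of dominance. The failure comes from coding: one bit shared by $B$ and $S$ serves two transmissions.
\end{ex}

Section~\ref{sec:prelim} fixes the notation and reviews earlier work. Section~\ref{sec:iterated} defines the iterated Markov blanket and proves the criterion. Section~\ref{sec:feedback} deals with feedback.

\section{Preliminaries on graphical models and entropy}\label{sec:prelim}

\subsection{Graphs}

All graphs $G=(V,A)$ are directed and acyclic unless stated otherwise. We write $\pa(v)$ for the parents of $v$, and $\an(U)$ for the set formed by $U$ and its ascendants. A set $U$ is \emph{ancestral} if $\an(U)=U$. A \emph{trail} is a sequence of distinct vertices in which consecutive vertices are joined by an arc, in either direction. An inner vertex of a trail is a \emph{v-structure} if both of its arcs on the trail enter it. The \emph{moral graph} of an ancestral set $U$ is the undirected graph on $U$ in which each family $\{v\}\cup\pa(v)$, $v\in U$, is made a clique. We write $[n]$ for $\{1,\dots,n\}$.

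\subsection{Directed graphical models}

A \emph{model} on $G$ consists of a finite state space and a conditional distribution $p_v(x_v|x_{\pa(v)})$ for each vertex $v$. It defines a random vector $X_V$ with distribution $\prod_v p_v$. Statements about all models range over all finite state spaces. A model is \emph{linear} if, over some finite field, each $X_v$ is a vector that depends linearly on $X_{\pa(v)}$ and on a uniform random vector private to $v$.

For disjoint sets $D$, $D'$ and $E$, the set $E$ \emph{d-separates} $D$ from $D'$ if and only if it separates them in the moral graph of $\an(D\cup D'\cup E)$ \citep{LDLL90}. In that case $X_D$ and $X_{D'}$ are independent given $X_E$ in every model.

\subsection{Entropy and information inequalities}

Logarithms are in base $2$. We write $H(U)$ for $H(X_U)$, and likewise for conditional entropy and mutual information. Gibbs' inequality states that
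\begin{equation}\label{eq:gibbs}
H(U|U')\le-\bbE\log q(X_U|X_{U'})\quad\text{for every conditional distribution $q$.}
\end{equation}
For this inequality, Fano's inequality and the channel coding theorem, see \citet{CT06}.

Let $g$ be a real function on the subsets of $[n]$ with $g(\emptyset)=0$. It is a \emph{polymatroid} if it is nondecreasing and submodular; these conditions are Shannon's inequalities. It is \emph{entropic} if $g(\alpha)=H(Y_\alpha)$ for a finitely valued random vector $Y=(Y_1,\dots,Y_n)$, and \emph{almost entropic} if it is a limit of entropic functions. We set
\[
\tau_\alpha(g)=\sum_{i\in\alpha}g(\{i\})-g(\alpha),\qquad
g^{\ti}(\alpha)=g(\alpha)-\sum_{i\in\alpha}\big(g([n])-g([n]\setminus\{i\})\big).
\]
The quantity $\tau=\tau_{[n]}$ is the \emph{total correlation}, and $g^{\ti}$ is the \emph{tight part} of $g$.

A \emph{form} $\ell$ is a linear combination of the values $g(\alpha)$ with integer coefficients. We write $\ell(Y)$ for its value on the entropies of $Y$. The \emph{linear information inequality} $\ell\le0$ is valid if $\ell(Y)\le0$ for all $Y$. Let $e_i(\alpha)$ be $1$ if $i\in\alpha$ and $0$ otherwise. A form is \emph{balanced} if $\ell(e_i)=0$ for all $i$. For instance, $\tau_\alpha$ is balanced. We use three known facts.
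\begin{enumerate}[label=(F\arabic*)]
\item\label{F:cone} The almost entropic functions form a closed convex cone \citep{ZY97}. In particular, conditional entropies $\alpha\mapsto H(Y_\alpha|Z)$ are almost entropic.
\item\label{F:tight} If $g$ is almost entropic, then so is $g^{\ti}$ \citep{MC16}.
\item\label{F:undec} No algorithm decides whether a given integer-valued function $g$ is almost entropic \citep{Yashfe25}.
\end{enumerate}
The last two facts are used only in Corollary~\ref{coro:consequences}.

\subsection{Markov blankets and dominance}

Let $C$, $D$ and $E$ be disjoint. \citet[Theorem~1]{CP19} prove that there is a smallest set $M\subseteq C$ such that $X_D$ and $X_{C\setminus M}$ are independent given $X_{M\cup E}$ in every model. This \emph{Markov blanket of $D$ in $C$ given $E$} is
\begin{equation}\label{eq:mb}
\mb_C(D|E)=\big\{v\in C\colon E\cup(C\setminus\{v\})\text{ does not d-separate $v$ from $D$}\big\}.
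\end{equation}

A \emph{comparison} is a tuple $(G,B,S,T)$ where $B$, $S$ and $T$ are sets of vertices of $G$ and $B\cap(S\cup T)=\emptyset$. The sets $S$ and $T$ may intersect. The set $S$ \emph{dominates} $T$ if \eqref{eq:dpi} holds in every model on $G$.

\subsection{Literature review}

\citet{PH96} use d-separation to order observations by their value of information, and \citet{CR03} compare partial correlations in singly connected Gaussian models. These works give sufficient conditions. \citet{Runge21} expresses the optimality of an adjustment set through comparisons of conditional mutual informations. \citet{DHHM24} point out that d-separation is not necessary for \eqref{eq:dpi}, and motivate their study of Gaussian models in part by the need to understand such inequalities. We know of no earlier necessary and sufficient condition for \eqref{eq:dpi}.

The standard method for proving an entropy inequality in a graphical model combines Shannon's inequalities with d-separations in a linear program of exponential size \citep{CLG14}. \citet{ZY98} found a valid inequality that does not follow from Shannon's, and \citet{WC18} show that such inequalities matter for causal structures. Corollary~\ref{coro:consequences} shows that the standard method is incomplete even for \eqref{eq:dpi}. \citet{Li24} proves that the independences implied by two Bayesian networks together are undecidable. Our undecidability result concerns one network and two mutual informations, and rests on \ref{F:undec}.

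Our proofs borrow several tools. Parity constructions along a trail go back to the completeness proof of d-separation \citep{GP90}. The factors $Q[W]$ of Section~\ref{sec:iterated} are those of \citet{TP02}. Writing a distribution as a product of two kernels in opposite directions is the idea behind directed information \citep{Massey90}; here the two kernels need not follow the same order of the vertices. \citet{CG08} encode entropy functions in network coding problems, where capacities and decoding requirements are imposed from outside the graph. Our construction has no such constraints at its disposal. It contains a broadcast with side information in the sense of \citet{BBJK11}, and starts from a normal form similar to that of \citet{AKNS21}.

\section{Iterated Markov blanket}\label{sec:iterated}

We fix a comparison $(G,B,S,T)$. Let $G^\circ$ be the graph obtained from $G$ by deleting the arcs that leave $B\setminus\an(T)$. We write $\an^\circ$ for ascendants in $G^\circ$. Note that $\an^\circ(T)=\an(T)$ and $\an^\circ(B\cup T)=\an(B\cup T)$.

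\begin{de}
Let $U_0=\an(B\cup T)$ and, for $i\ge0$,
\[
B_i=\mb_{B\cap U_i}(T\setminus S\,|\,S\cap U_i),\qquad U_{i+1}=\an^\circ(B_i\cup T),
\]
where the blankets are taken in $G^\circ$. The sets $U_i$ decrease, so both sequences are eventually constant. The \emph{iterated Markov blanket} $\mb^\infty_B(T|S)$ is the final value of $B_i$.
\end{de}

In Figure~\ref{fig:example}, we find $B_0=\{b_1\}$, then $U_1=\{b_1,u,t\}$, and $B_1=\emptyset$. With an arc from $s$ to $b_1$, the vertex $s$ stays in $U_1$, and the iterated blanket is $\{b_1\}$.

\begin{de}
A \emph{feedback path} is a directed path of $G$ that visits, in this order, a vertex of $S\setminus\an(T)$, a target, a vertex of $S$, and a target.
\end{de}

\begin{theo}\label{theo:criterion}
Let $(G,B,S,T)$ be a comparison.
\begin{enumerate}[label=(\roman*)]
\item If $\mb^\infty_B(T|S)\neq\emptyset$, then $I(B;T)\ge I(B;S)+1$ in some linear model over $\bbF_2$.
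\item If $\mb^\infty_B(T|S)=\emptyset$ and there is no feedback path, then $S$ dominates $T$.
\end{enumerate}
Hence, when there is no feedback path, $S$ dominates $T$ if and only if $\mb^\infty_B(T|S)=\emptyset$.
\end{theo}

By Lemma~\ref{lem:links} below, the sets $B_i$ decrease and each is found by a graph search. The criterion can therefore be checked in time $O(|B|(|V|+|A|))$. For a single target, the theorem says that the data processing inequality is the only source of dominance.

\begin{coro}
If $B=\{b\}$, then $S$ dominates $T$ if and only if $S\cap\an(B\cup T)$ d-separates $b$ from $T\setminus S$.
\end{coro}

\begin{proof}
A feedback path needs two targets, and $G$ and $G^\circ$ coincide on $U_0$. The stated d-separation means that $B_0=\emptyset$. If it fails, then $U_1=U_0$, and the iterated blanket is $\{b\}$.
\end{proof}

\subsection{Preliminary lemmas}

A vertex is \emph{free} if it is not in $B\cup S$, and \emph{hidden} if it is not in $B\cup S\cup T$. A \emph{link} is an arc that leaves a free vertex. Let $K_i$ be the set of vertices joined to $T\setminus S$ by a trail of links inside $U_i$. It contains $T\setminus S$, and $K_{i+1}\subseteq K_i$.

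\begin{lem}\label{lem:links}
A target is in $B_i$ if and only if it belongs to $K_i$ or is a parent, in $G^\circ$, of a vertex of $K_i$.
\end{lem}

\begin{proof}
Both conditions imply that the target $b$ is in $U_i$. We have $U_i=\an^\circ(T\cup((B\cup S)\cap U_i))$. By \eqref{eq:mb}, $b\in B_i$ if and only if the moral graph of $U_i$ in $G^\circ$ has a path from $T\setminus S$ to $b$ whose other vertices are free.

Consider such a path. Two consecutive vertices lie in the family of some $v\in U_i$, and a free member of this family is equal or linked to $v$. By induction along the path, all these vertices $v$ are in $K_i$. So $b$ is in the family of a vertex of $K_i$.

Conversely, let $b$ be in the family of $v\in K_i$, and take a trail of links from $T\setminus S$ to $v$. The neighbors on this trail of a vertex that is not free are free parents of that vertex. So the free vertices of the trail, followed by $b$, form a path of the moral graph.
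\end{proof}

A set $W$ is \emph{closed} if it contains the free parents of its vertices. Ancestral sets of $G$ or $G^\circ$ are closed, as are the sets $K_i$, and unions and intersections of closed sets. Given a model and a closed set $W$, let
\[
Q[W]=\sum_{x_{W\setminus(B\cup S\cup T)}}\ \prod_{v\in W}p_v(x_v|x_{\pa(v)}).
\]
This is a function of the values of the non-hidden vertices among $W$ and its parents in $G$. If $W$ is ancestral in $G$, it is the distribution of these vertices.

\begin{lem}\label{lem:factors}
Let $W$ and $W'$ be closed.
\begin{enumerate}[label=(\alph*)]
\item If $W$ and $W'$ are disjoint, then $Q[W\cup W']=Q[W]\,Q[W']$.
\item If $W'\subseteq W$ and no vertex of $W\setminus W'$ has a child in $W'$, then summing $Q[W]$ over the values of the non-hidden vertices of $W\setminus W'$ gives $Q[W']$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a), the two products have no hidden variable in common. In (b), sum over the vertices of $W\setminus W'$ in reverse topological order.
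\end{proof}

\subsection{Proof of Theorem~\ref{theo:criterion}}

\begin{proof}[Proof of Theorem~\ref{theo:criterion}, part (i)]
Let $B_\infty\ne\emptyset$ be the iterated blanket, and let $U=\an^\circ(B_\infty\cup T)$ be the final value of $U_i$. We choose a nonempty set $B^*$ of targets and, for each $b\in B^*$, a trail $P_b$ inside $U$ from $T\setminus S$ to $b$.

\emph{Case 1: $B_\infty\not\subseteq\an(T)$.} Let $B^*=B_\infty\setminus\an(T)$. Its vertices have no child in $G^\circ$. By Lemma~\ref{lem:links}, each $P_b$ can be chosen to consist of links.

\emph{Case 2: $B_\infty\subseteq\an(T)$.} Then $U=\an(T)$. Let $B^*=\{b\}$ for one $b\in B_\infty$. By Lemma~\ref{lem:links}, $P_b$ can be chosen to consist of links, except possibly for a last arc that leaves $b$.

In the model we build, $X_v$ is the list of bits stored at $v$. We treat each trail $P_b$ separately. Every vertex that no arc of $P_b$ enters draws a fresh fair bit, called a \emph{key}. The key is passed along the arcs of $P_b$ until it reaches a v-structure or an end of the trail. The free vertices that handle a key store it. Every v-structure computes the sum of the two keys it receives, called a \emph{message}. Let $\kappa_b$ be the key held by $b$, and $\kappa'_b$ the key held by the end of $P_b$ in $T\setminus S$. Then
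\begin{equation}\label{eq:keys}
\kappa_b+\kappa'_b=\text{the sum of the messages of $P_b$}.
\end{equation}
The key $\kappa_b$ and the messages of $P_b$ are an invertible linear function of the keys of $P_b$. So the $\kappa_b$, $b\in B^*$, and all the messages are independent fair bits.

Each message is now sent along a directed path of $G^\circ$, possibly of length zero. It is sent to $T$ if its v-structure is in $\an(T)$. Otherwise we are in Case~1, and it is sent to $B^*$; such a path avoids $\an(T)$, so its only target is its end. Every vertex of the path stores the message, except the end of a path of the second kind. Finally, each $b\in B^*$ stores
\[
Z_b=\kappa_b+\text{the sum of the messages sent to $b$}.
\]
In Case~2 we have $Z_b=\kappa_b$, so $b$ can pass on its key if $P_b$ requires it. This defines a linear model on $G$.

The vertices of $S$ store only messages. The vector $(Z_b)_{b\in B^*}$ is uniform and independent of the messages, so $H(B|S)\ge|B^*|$. On the other hand, $X_B$ consists of the $Z_b$ and of some messages that are also stored in $T$. By \eqref{eq:keys}, $\sum_bZ_b$ is the sum of the $\kappa'_b$ and of the messages sent to $T$, so it is a function of $X_T$. Hence $H(B|T)\le|B^*|-1$.
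\end{proof}

For the converse, we construct a predictor of $B$ from $S$ whose loss is at most $H(B|T)$. It has one factor for each round of the iteration.

\begin{proof}[Proof of Theorem~\ref{theo:criterion}, part (ii)]
Deleting the vertices outside $U_0$ can only decrease $I(B;S)$, and adding $E=S\cap\an(T)$ to $T$ can only increase $I(B;T)$. Neither operation affects the hypotheses. We thus suppose that $V=U_0$ and $E=S\cap T$. By continuity, we also suppose that all the $p_v$ are positive. It suffices to find a positive conditional distribution $q(x_B|x_S)$ such that
\begin{equation}\label{eq:certificate}
\sum_{x_{S\setminus T}}\frac{\bbP(x_{B\cup S\cup T})}{q(x_B|x_S)}=\bbP(x_T)\qquad\text{for all $x_B$ and $x_T$.}
\end{equation}
Indeed, \eqref{eq:certificate} gives $\bbE\big[\bbP(X_B|X_T)/q(X_B|X_S)\big]=1$. Jensen's inequality and \eqref{eq:gibbs} then give $H(B|T)\ge-\bbE\log q(X_B|X_S)\ge H(B|S)$, which is \eqref{eq:dpi}.

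\medskip\noindent\emph{Step 1: early and late targets.}
A target is \emph{late} if it has an ascendant in $S\setminus E$, and \emph{early} otherwise. Let $B^e$ be the set of early targets, and let
\[
V_1=\an(T\cup B^e),\qquad V_2=V_1\cup\an(S).
\]
The set $V_1$ contains no vertex of $S\setminus E$ and no late target, so its non-hidden vertices are $T\cup B^e$. The set $V_2$ contains no late target either. Otherwise a late target would have a descendant $s\in S$. This vertex $s$ is not in $\an(T)$, so it is in $\an(B)$, and we obtain a feedback path.

We claim that
\begin{equation}\label{eq:nolink}
\text{for $i\ge1$, no link joins $V_1\setminus U_i$ and $K_{i-1}$.}
\end{equation}
Let $u\in V_1\setminus U_i$. As $u\notin\an(T)$, there is a directed path from $u$ to an early target $b$ that contains no other target. This path lies in $V_1\setminus\an(T)$, so it avoids $S$ and consists of links. Since $u\notin U_i$, we have $b\notin U_i$. Let $j<i$ be the last index with $b\in U_j$. Then $b\notin B_j$, so $b\notin K_j$ by Lemma~\ref{lem:links}. The path lies in $U_j$, hence $u\in U_j\setminus K_j$. So no link joins $u$ and $K_j\supseteq K_{i-1}$, which proves \eqref{eq:nolink}.

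\medskip\noindent\emph{Step 2: one round.}
Fix $r\ge1$ with $B_{r-1}=\emptyset$, so that $U_r=\an(T)$ and $B_r=\emptyset$. Set $K_{-1}=W_{-1}=V$ and, for $0\le i\le r$,
\[
W_i=V_1\cup(U_i\cap V_2)\cup K_i,\qquad
C_i=(K_{i-1}\cap U_i)\setminus K_i,\qquad
R_i=W_{i-1}\setminus(U_i\cup V_1).
\]
These definitions give
\begin{equation}\label{eq:sets}
W_{i-1}\setminus R_i=W_i\cup C_i,\qquad W_i\cap C_i=V_2\cap C_i,\qquad W_r=V_1.
\end{equation}
The sets $W_i$ are closed. A vertex of $U_i$ linked to $C_i$ is in $K_{i-1}$ and not in $K_i$, so it is in $C_i$. Hence $C_i$ is closed. By \eqref{eq:nolink} and $U_0=V$, no link joins $C_i$ and $W_i\setminus C_i$, so $W_i\setminus C_i$ is closed too. Lemma~\ref{lem:factors}(a), applied twice, gives
\[
Q[W_i\cup C_i]=Q[W_i]\,q_i,\qquad\text{where}\quad q_i=\frac{Q[C_i]}{Q[C_i\cap V_2]}.
\]
The closed set $C_i$ avoids the free vertices $T\setminus S$, so $q_i$ depends only on $x_B$ and $x_S$.

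The set $R_i$ contains no target. Indeed $R_0$ is empty, and for $i\ge1$ a target of $W_{i-1}$ is either in $V_2$, hence in $V_1$, or in $K_{i-1}$, hence in $B_{i-1}\subseteq U_i$. So the arcs that leave $R_i$ belong to $G^\circ$, and no vertex of $R_i$ has a child in $U_i\cup V_1$. It follows that $q_i,\dots,q_r$ do not depend on $x_{S\cap R_i}$, and that Lemma~\ref{lem:factors}(b) applies to $W_{i-1}$ and $W_i\cup C_i$. We obtain
\begin{equation}\label{eq:round}
\sum_{x_{S\cap R_i}}\frac{Q[W_{i-1}]}{q_i\cdots q_r}=\frac{Q[W_i]}{q_{i+1}\cdots q_r}.
\end{equation}

\medskip\noindent\emph{Step 3: all the rounds.}
By \eqref{eq:sets}, the sets $R_i$ and $C_i\setminus V_2$ partition $V\setminus V_1$. The vertices of $S\setminus T$ are in $V_2\setminus V_1$, so they lie in the sets $R_i$. The late targets lie in the sets $C_i\setminus V_2$. Chaining \eqref{eq:round} for $i=0,\dots,r$ gives
\begin{equation}\label{eq:chain}
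\sum_{x_{S\setminus T}}\frac{\bbP(x_{B\cup S\cup T})}{q_0\cdots q_r}=Q[V_1]=\bbP(x_{B^e},x_T).
\end{equation}
By \eqref{eq:nolink}, no link joins $K_r$ and $V_1\setminus K_r$, so $Q[V_1]=Q[K_r]\,Q[V_1\setminus K_r]$. The second factor does not depend on $x_{T\setminus S}$. The first does not depend on $x_B$, by Lemma~\ref{lem:links}, because $B_r=\emptyset$ and the arcs entering $K_r\subseteq\an(T)$ belong to $G^\circ$. Hence $X_{B^e}$ and $X_{T\setminus S}$ are independent given $X_E$. Thus \eqref{eq:chain} gives \eqref{eq:certificate} with
\[
q(x_B|x_S)=\bbP(x_{B^e}|x_E)\,q_0\cdots q_r .
\]

It remains to check that $q$ sums to one over $x_B$. The sets $C_i$ are closed and disjoint. If $C$ is their union, Lemma~\ref{lem:factors}(a) gives $q_0\cdots q_r=Q[C]/Q[C\cap V_2]$. The non-hidden vertices of $C\setminus V_2$ are exactly the late targets. As $V_2$ is ancestral, the denominator does not depend on them, and the quotient sums to one over their values by Lemma~\ref{lem:factors}(b). Summing over $x_{B^e}$ completes the proof.
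\end{proof}

\section{Dominance in graphs with feedback}\label{sec:feedback}

Example~\ref{ex:feedback} shows that Theorem~\ref{theo:criterion}(ii) fails with feedback. The next theorem shows what any general criterion would have to decide.

\begin{theo}\label{theo:universal}
Given balanced forms $\ell_1,\dots,\ell_p$ in $n$ variables, one can construct an integer $m\ge1$ and a comparison $(G,B,S,T)$ such that, for every $\varepsilon\ge0$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\min_k\ell_k(Y)\le\varepsilon\,\tau(Y)$ for every random vector $Y$.
\item $I(B;T)\le(1+\varepsilon/m)\,I(B;S)$ in every model on $G$.
\end{enumerate}
The set $T$ is a single vertex, and each directed path of $G$ has at most five arcs and two targets. The construction takes time polynomial in $n$, $p$ and the sum of the absolute values of the coefficients.
\end{theo}

\begin{coro}\label{coro:consequences}\leavevmode
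\begin{enumerate}[label=(\roman*)]
\item From any linear information inequality, one can construct a comparison in which $S$ dominates $T$ if and only if the inequality is valid.
\item In some comparison, $S$ dominates $T$, but \eqref{eq:dpi} fails for a polymatroid on $V$ that satisfies all the d-separations of $G$.
\item In some comparison, \eqref{eq:dpi} holds in every linear model, but $S$ does not dominate $T$.
\item Given a comparison and a rational $\lambda$ such that $I(B;T)\le\lambda I(B;S)$ in every model, it is undecidable whether $\lambda$ is the smallest constant with this property.
\end{enumerate}
\end{coro}

\begin{rem}
We do not settle whether dominance itself is decidable in graphs with feedback. By (i), an algorithm for it would decide all linear information inequalities, for which no algorithm is known; see \citet{AKNS20}.
\end{rem}

\subsection{Preliminary lemmas on information inequalities}

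A \emph{pattern} on $n$ variables with $M$ rows is a family of sets $N_{ij}\subseteq[n]\setminus\{i\}$, for $i\in[n]$ and $j\in\bbZ_M$. With a pattern and a number $\lambda\ge1$ we associate the inequality
\begin{equation}\label{eq:pattern}
\min_{j}\ \sum_{i=1}^nI(Y_i;Y_{N_{ij}})\ \le\ \lambda\,\tau(Y).
\end{equation}

\begin{lem}\label{lem:normal}
Given balanced forms $\ell_1,\dots,\ell_p$ in $n$ variables, one can construct $m\ge1$ and a pattern on $mn$ variables with $mp$ rows such that, for every $\varepsilon\ge0$, statement (a) of Theorem~\ref{theo:universal} holds if and only if \eqref{eq:pattern} holds for all random vectors with $\lambda=1+\varepsilon/m$.
\end{lem}

\begin{proof}
Write $\ell_k(Y)=\sum_\alpha H(Y_\alpha)-\sum_\beta H(Y_\beta)$, where $\alpha$ and $\beta$ range over two lists of sets with repetitions. Padding with empty sets, we may suppose that the first list has the same length $m\ge1$ for all $k$. By balance, each $i$ belongs to as many sets $\alpha$ as sets $\beta$. So $\ell_k=\sum_\beta\tau_\beta+\sum_\alpha(\tau-\tau_\alpha)-m\tau$. The chain rule gives
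\[
\tau_\beta(Y)=\sum_{i\in\beta}I(Y_i;Y_{\beta\cap[i-1]}),\qquad
\tau(Y)-\tau_\alpha(Y)=\sum_{i\notin\alpha}I(Y_i;Y_{\alpha\cup[i-1]}).
\]
Each $i$ is the first argument of exactly $m$ of these terms. We can therefore group them as
\[
\ell_k(Y)=\sum_{j\in\bbZ_m}J_{k,j}(Y)-m\,\tau(Y),
\]
where each $J_{k,j}(Y)$ is a sum containing one term $I(Y_i;Y_N)$, with $i\notin N$, for each $i$.

Consider a vector $\hat Y=(Y^d)_{d\in\bbZ_m}$ made of $m$ blocks of $n$ variables. Our pattern has one row for each pair $(k,j)$, and the sum for this row is $\sum_dJ_{k,j+d}(Y^d)$.

If the blocks are independent copies of $Y$, this sum is $\ell_k(Y)+m\tau(Y)$, and $\tau(\hat Y)=m\tau(Y)$. So \eqref{eq:pattern} implies (a).

Conversely, suppose (a) and let $\hat Y$ be arbitrary. Taking the blocks independently and joining them coordinate by coordinate gives a vector $Y$ whose entropies are the sums of those of the blocks. Choose $k$ with $\ell_k(Y)\le\varepsilon\tau(Y)$. The average over $j$ of the sums for the rows $(k,j)$ is $\ell_k(Y)/m+\tau(Y)\le\lambda\tau(Y)$. Finally, $\tau(Y)=\sum_d\tau(Y^d)\le\tau(\hat Y)$.
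\end{proof}

The next lemma is the type class argument of \citet{CY02}.

\begin{lem}\label{lem:uniform}
If \eqref{eq:pattern} fails for some $Y$, it fails for some $Y$ in which each $Y_i$ is uniform on its support.
\end{lem}

\begin{proof}
By continuity, we may suppose that $Y$ has rational probabilities. For a multiple $L$ of their denominators, draw uniformly a sequence of $L$ values of $Y$ whose empirical distribution is that of $Y$. Let $Y'_i$ be the sequence of $i$-th coordinates. By symmetry, each $Y'_\alpha$ is uniform on a type class, so $H(Y'_\alpha)=LH(Y_\alpha)+O(\log L)$. Hence $Y'$ violates \eqref{eq:pattern} for large $L$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:universal}}

Fix a pattern. Its graph $G$ has the following vertices, for $i\in[n]$ and $j\in\bbZ_M$.
\[
\begin{array}{lll}
\text{vertex}&\text{role}&\text{parents}\\\hline
t&T&\text{none}\\
u_j,\ z_{ij}&\text{hidden}&\text{none}\\
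c_j&S&t,\ u_j\\
b_{ij}&B&c_j,\ z_{ij}\\
w&S&\text{all the }b_{ij}\\
s_{ij}&S&w,\ z_{ij},\ \text{and the vertices of }D_{ij}\\
a_j&B&u_j,\ s_{1,j-1},\dots,s_{n,j-1}
\end{array}
\]
Here $D_{ij}=\{b_{ij'}\colon j'\ne j\}\cup\{b_{i'j'}\colon i'\in N_{ij},\ j'\in\bbZ_M\}$. Note that $b_{ij}\notin D_{ij}$. From now on, we use the same symbol for a vertex and its variable. We write $s_j$ for $(s_{1j},\dots,s_{nj})$, and $a$, $b$, $c$ for the families of all the $a_j$, $b_{ij}$, $c_j$.

The paths of this graph are as stated in Theorem~\ref{theo:universal}. The theorem thus follows from Lemma~\ref{lem:normal} and the next proposition.

\begin{prop}\label{prop:gadget}
Let $\lambda\ge1$. Inequality \eqref{eq:pattern} holds for all $Y$ if and only if $I(B;T)\le\lambda I(B;S)$ in every model on $G$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}, when \eqref{eq:pattern} always holds]
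Consider a model on $G$, and let $Y_i=(b_{ij})_{j\in\bbZ_M}$. By \ref{F:cone} and continuity, \eqref{eq:pattern} holds for the entropies of $Y$ given $S$. Let $\tau_S=\sum_iH(Y_i|S)-H(Y|S)$. There is thus a row $j^*$ with $\sum_iI(Y_i;Y_{N_{ij^*}}|S)\le\lambda\tau_S$, that is,
\begin{equation}\label{eq:row}
\sum_iH(Y_i|Y_{N_{ij^*}},S)\ \ge\ H(Y|S)-(\lambda-1)\tau_S.
\end{equation}

Each hidden vertex has two children. Summing out the hidden vertices, the distribution of $(B,S)$ given $t$ is
\[
p_w(w|b)\ \prod_jQ_j(a_j,c_j\,|\,t,s_{j-1})\ \prod_{i,j}Q_{ij}(b_{ij},s_{ij}\,|\,c_j,w,D_{ij}),
\]
where $Q_j=\sum_{u_j}p_{u_j}p_{a_j}p_{c_j}$ and $Q_{ij}=\sum_{z_{ij}}p_{z_{ij}}p_{b_{ij}}p_{s_{ij}}$. For fixed arguments after the bar, each of these factors is the distribution of a pair. We split it into a marginal and a conditional:
\begin{align*}
Q_j&=Q_j(a_j|s_{j-1})\cdot Q_j(c_j|a_j,t,s_{j-1}),\\
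Q_{ij}&=Q_{ij}(b_{ij}|c_j)\cdot Q_{ij}(s_{ij}|b_{ij},c_j,w,D_{ij})&&\text{if }j\ne j^*,\\
Q_{ij}&=Q_{ij}(b_{ij}|s_{ij},c_j,w,D_{ij})\cdot Q_{ij}(s_{ij}|w,D_{ij})&&\text{if }j=j^*.
\end{align*}
The three marginals have only the arguments shown, because summing over one child removes the conditional distribution of that child. Let $q$ be the product of all the left factors, and $q'$ the product of $p_w$ and all the right factors. Then $H(B,S|T)=-\bbE\log q-\bbE\log q'$.

For fixed values of $B$ and $T$, the function $q'$ is a distribution of $S$. Indeed, it generates $S$ sequentially in the order
\[
w,\ s_{j^*},\ c_{j^*+1},\ s_{j^*+1},\ \dots,\ c_{j^*-1},\ s_{j^*-1},\ c_{j^*}.
\]
By \eqref{eq:gibbs}, $H(S|B,T)\le-\bbE\log q'$, and so $H(B|T)\ge-\bbE\log q$. We apply \eqref{eq:gibbs} to each factor of $q$, then the chain rule, then \eqref{eq:row}:
\begin{align*}
H(B|T)&\ge\sum_jH(a_j|S)+\sum_i\Big(\sum_{j\ne j^*}H(b_{ij}|S)+H(b_{ij^*}|D_{ij^*},S)\Big)\\
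&\ge H(a|S)+\sum_iH(Y_i|Y_{N_{ij^*}},S)\\
&\ge H(B|S)-(\lambda-1)\tau_S.
\end{align*}
Thus $I(B;T)\le I(B;S)+(\lambda-1)\tau_S$. Finally, the $Y_i$ are independent given $c$, so
\[
\tau_S\le\sum_iH(Y_i|c)-H(Y|S)=H(Y|c)-H(Y|S)\le I(Y;S)\le I(B;S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}, when \eqref{eq:pattern} fails]
By Lemma~\ref{lem:uniform}, there is a violating vector $Y$ in which each $Y_i$ is uniform on a set that we identify with a cyclic group $\Gamma_i$. Let $I_{ij}=I(Y_i;Y_{N_{ij}})$. Choose $\rho$ and $\theta<1$ with
\[
\lambda\tau(Y)<\rho<\theta\min_j\sum_iI_{ij}.
\]
Let $L$ be large and $r=\lfloor L\rho\rfloor$. For each $j$, write $r=\sum_ir_{ij}$ with integers $0\le r_{ij}\le\theta LI_{ij}$. The channel that maps $x\in\Gamma_i$ to $(x+Y_i,Y_{N_{ij}})$ has capacity $\log|\Gamma_i|-H(Y_i|Y_{N_{ij}})=I_{ij}$. By the channel coding theorem, there are encoders $\phi_{ij}\colon\bbF_2^{r_{ij}}\to\Gamma_i^L$ and decoders for $L$ uses of this channel whose error probabilities tend to zero as $L$ grows.

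We now define a model. The variables $t=(t_j)_j\in(\bbF_2^r)^M$, $u_j\in\bbF_2^r$ and $z_{ij}\in\Gamma_i^L$ are uniform. We set $c_j=t_j+u_j$, and cut $c_j$ into pieces $c_{ij}$ of $r_{ij}$ bits. The vertex $w$ draws $L$ independent copies $Y^L$ of $Y$. We set
\[
b_{ij}=z_{ij}+\phi_{ij}(c_{ij}),\qquad\sigma_i=\sum_jb_{ij},\qquad w=(\sigma_i+Y_i^L)_{i\in[n]}.
\]
From its parents, $s_{ij}$ can compute $Y^L_{N_{ij}}$ and $\phi_{ij}(c_{ij})+Y_i^L$. Its value is the decoded estimate of $c_{ij}$. Finally, $a_j=u_j+s_{j-1}$, where $s_{j-1}$ is read as an element of $\bbF_2^r$.

Let $\Delta=(s_j+c_j)_j$ be the vector of decoding errors. It has $O(L)$ bits and is zero with probability $1-o(1)$, so $H(\Delta)=o(L)$ by Fano's inequality. Let $a'_j=t_j+c_j+c_{j-1}$, so that $a_j=a'_j+\Delta_{j-1}$.

On the one hand, $\sum_ja_j=\sum_jt_j+\sum_j\Delta_j$. Hence
\[
I(B;T)\ge r-H(\Delta)=L\rho-o(L).
\]
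On the other hand, $B$ is a function of $(a',b,\Delta)$, and $S$ is a function of $(c,w,\Delta)$. The variables $t$, $c$ and $b$ are uniform and mutually independent, so $a'$, $c$ and $(b,w)$ are mutually independent. Hence
\[
I(B;S)\le I(a',b;c,w)+2H(\Delta)=I(b;w)+o(L)=L\tau(Y)+o(L),
\]
since $w$ is uniform and $H(w|b)=LH(Y)$. For large $L$, we obtain $I(B;T)>\lambda I(B;S)$.
\end{proof}

\subsection{Proof of Corollary~\ref{coro:consequences}}

\begin{proof}[Proof of (i)]
We first balance the inequality $\ell\le0$, as in \citet{Chan03}. If $\ell(e_i)>0$ for some $i$, the inequality is invalid, and we output a fixed comparison without dominance. Otherwise, let $\ell'(g)=\ell(g^{\ti})$. This form is balanced, because $e_i^{\ti}=0$. An entropic function $g$ is the sum of $g^{\ti}$ and a nonnegative combination of the $e_i$, so $\ell(g)\le\ell'(g)$. Together with \ref{F:tight}, this shows that $\ell\le0$ is valid if and only if $\ell'\le0$ is. We apply Theorem~\ref{theo:universal} to $\ell'$ with $\varepsilon=0$.
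\end{proof}

\begin{proof}[Proof of (ii)]
The inequality of \citet{ZY98} is balanced and valid, and it fails for an integer-valued polymatroid. Theorem~\ref{theo:universal} with $\varepsilon=0$ gives a comparison in which $S$ dominates $T$. Let $g$ be the direct sum of $m$ copies of this polymatroid. By the computation in Lemma~\ref{lem:normal}, $g$ violates \eqref{eq:pattern} with $\lambda=1$. Let $I_{ij}=g(\{i\})+g(N_{ij})-g(N_{ij}\cup\{i\})$ and $r=\tau(g)+1$. For each $j$, write $r=\sum_ir_{ij}$ with integers $0\le r_{ij}\le I_{ij}$.

Define random variables for all the vertices except $w$ as in the second half of the proof of Proposition~\ref{prop:gadget}, with three changes. The group $\Gamma_i^L$ is replaced by $\bbF_2^{g(\{i\})}$, the encoders are arbitrary injections, and $s_{ij}=c_{ij}$. Let $\gamma=\sum_ig(\{i\})$. For $U\subseteq V\setminus\{w\}$, set
\[
f(U)=H(U),\qquad f(U\cup\{w\})=\min_{\alpha}\big(H(U,\sigma_\alpha)+\gamma-\tau_\alpha(g)\big).
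\]
The minimized expression is nondecreasing in $U$ and submodular in the pair $(U,\alpha)$. So $U\mapsto f(U\cup\{w\})$ is nondecreasing and submodular. Moreover,
\[
f(U\cup\{w\})-f(U)=\gamma+\min_\alpha\big(H(\sigma_\alpha|U)-\tau_\alpha(g)\big)
\]
is nonnegative and nonincreasing in $U$. Hence $f$ is a polymatroid. Below we use that adding $i$ to $\alpha$ increases $\tau_\alpha(g)$ by an amount between $0$ and $g(\{i\})$.

We check that, for $f$, each vertex is independent of its predecessors in the table given its parents. All the d-separations then follow by the semigraphoid axioms \citep{VP90}, which hold in every polymatroid.
\begin{itemize}
\item For the vertices that precede $w$, the property is inherited from the random variables.
\item If $U$ contains all the $b_{ij}$, then $f(U\cup\{w\})-f(U)=\gamma-\tau(g)$. This gives the property for $w$.
\item Let $U=D_{ij}\cup\{z_{ij}\}$. Given $U$, the $\sigma_{i'}$ with $i'\in N_{ij}$ are known, $\sigma_i$ has entropy $r_{ij}\le I_{ij}$, and each other $\sigma_{i'}$ is uniform and independent of the rest. So the minimum for $U$ is attained at $\alpha=N_{ij}\cup\{i\}$. Since $U$ and $\sigma_i$ determine $s_{ij}$, we get $f(U\cup\{w,s_{ij}\})=f(U\cup\{w\})$. Thus $s_{ij}$ is determined by its parents.
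\item Each $a_j$ is determined by its parents.
\end{itemize}
Finally, $c$ is independent of $B$, and the $\sigma_i$ are uniform and independent given $c$. So $f(S)=H(c)+\gamma$ and $f(B\cup S)=f(B)+H(c)+\gamma-\tau(g)$. For $f$, we obtain $I(B;S)=\tau(g)$, while $I(B;T)\ge r=\tau(g)+1$.
\end{proof}

\begin{proof}[Proof of (iii)]
The inequality $I(Y_1;Y_2)\le I(Y_1;Y_2|Y_3)+I(Y_1;Y_2|Y_4)+I(Y_3;Y_4)$ is balanced. It holds for ranks of subspaces \citep{Ingleton71}, and fails for some random vector \citep{MS95}. In the comparison that Theorem~\ref{theo:universal} associates with it, $S$ does not dominate $T$. The first half of the proof of Proposition~\ref{prop:gadget} uses \eqref{eq:pattern} only for the entropies of $Y$ given $S$. In a linear model, these are proportional to ranks of subspaces of a quotient space. Each of the $m$ blocks then satisfies Ingleton's inequality, and the averaging in Lemma~\ref{lem:normal} gives \eqref{eq:pattern} with $\lambda=1$.
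\end{proof}

\begin{proof}[Proof of (iv)]
We reduce from the problem in \ref{F:undec}. Let $g$ be integer-valued. If $g$ is not a polymatroid, it is not almost entropic. If it is a polymatroid with $\tau(g)=0$, it is the entropy function of independent variables. Otherwise, apply Theorem~\ref{theo:universal} to the balanced forms
\[
\ell_\alpha^\pm(Y)=\tau(Y)\pm\big(\tau(g)\,\tau_\alpha(Y)-\tau_\alpha(g)\,\tau(Y)\big),\qquad\alpha\subseteq[n].
\]
Their minimum is $\tau(Y)-\max_\alpha|\tau(g)\tau_\alpha(Y)-\tau_\alpha(g)\tau(Y)|$, and they all vanish when $\tau(Y)=0$. So (a) holds for $\varepsilon=1$, and the constant $\lambda=1+1/m$ is valid. It is the smallest valid constant if and only if (a) fails for all $\varepsilon\in[0,1)$. This means that there are entropic functions $g_k$ with $\tau(g_k)>0$ and
\begin{equation}\label{eq:limit}
\frac{\tau_\alpha(g_k)}{\tau(g_k)}\longrightarrow\frac{\tau_\alpha(g)}{\tau(g)}\qquad\text{for all $\alpha$.}
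\end{equation}

If $g$ is almost entropic, any entropic sequence that converges to $g$ satisfies \eqref{eq:limit}. Conversely, suppose \eqref{eq:limit}. Taking the tight part is a linear map that vanishes on the $e_i$, so the tight part of a function depends linearly on its values $\tau_\alpha$. Hence $\tau(g)\,g_k^{\ti}/\tau(g_k)$ converges to $g^{\ti}$. By \ref{F:tight} and \ref{F:cone}, $g^{\ti}$ is almost entropic. So is $g$, which is the sum of $g^{\ti}$ and a nonnegative combination of the $e_i$. Thus $\lambda$ is the smallest valid constant if and only if $g$ is almost entropic.
\end{proof}

\end{document}
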